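# On Learning Binary Perceptrons from Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Golea and Marchand that perceptrons with weights $\pm1$ and arbitrary threshold are PAC learnable under *product distributions*. The learner sets each weight to the sign of an empirical covariance and then picks the threshold that makes the fewest errors. The analysis rests on one observation: reversing some weights has the same effect on the comparison of two inputs as exchanging the corresponding coordinates between them. It needs no unimodality theorem, no conditional probability estimates, and no separate treatment of nearly constant variables or targets. The only result we quote is Hoeffding's inequality. Every weight of the hypothesis is $\pm1$, the running time is linear in the sample size, and the sample complexity drops from $O((n/\epsilon)^4\ln(n/\delta))$ to $O((n^2/\epsilon^4)\ln(n/\delta))$.

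## 1 Introduction

A perceptron with binary weights stores only one bit per input, but this economy has a computational price. Real weights that fit a sample can be found by linear programming, whereas the same problem for binary weights is NP-complete (Pitt and Valiant 1988). A learner that has to return binary weights therefore needs some help from the distribution of the examples.

Golea and Marchand (1993) showed that independence of the input variables is enough, using $O((n/\epsilon)^4\ln(n/\delta))$ examples. They first set aside nearly constant targets and nearly constant variables. They then use the unimodality of sums of independent Bernoulli variables to show that the influence of each remaining variable is bounded away from zero, so that its weight can be identified. Marchand and Hadjifaradji (1994) extended the influence method to stochastic perceptrons and to certain dependent inputs. They work with weights in $\{-1,0,+1\}$, so their learner can delete a variable whose sign is in doubt.

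In this paper, we prove the theorem of Golea and Marchand without identifying the weights and without deleting any variable. We guess each weight from the empirical covariance between its variable and the label. A guess can be wrong only where the true covariance is small, and we show directly that such mistakes are harmless.

Why should a wrong sign be harmless? Take two independent inputs and exchange between them the coordinates whose weights are wrong. The guessed weights order the original pair exactly as the true weights order the new pair. Since the exchanged coordinates have small covariances, the exchange seldom alters a label. So the guessed weights nearly always rank positive inputs above negative ones, and it only remains to place a threshold.

The individual tools are familiar. Setting weights by covariances goes back to Sejnowski (1977). Inequality (3) below is an exchangeable-pair form of the argument of Chow (1961), whose quantitative use for integer weights appears in Birkendorf *et al.* (1998) and De *et al.* (2012). Replacing coordinates by those of an independent copy is the device of the Efron–Stein inequality (Steele 1986). Lemma 2 is an elementary instance of the passage from ranking to classification studied by Narasimhan and Agarwal (2013). What we add is the use of the exchange to undo wrong signs, in eq. (4), and the resulting proof.

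## 2 Definitions

Write $I=\{-1,+1\}$ and $R=\{-n-1,-n,\dots,n\}$. The *binary perceptron* with weights $\mathbf v\in I^n$ and threshold $r\in R$ is the function on $I^n$ given by

$$
g_{\mathbf v,r}(\mathbf x)=\begin{cases}+1&\text{if }\mathbf v\cdot\mathbf x>r,\\-1&\text{if }\mathbf v\cdot\mathbf x\le r.\end{cases}
$$

Since $\mathbf v\cdot\mathbf x$ is an integer between $-n$ and $n$, other real thresholds give no further functions. We put $\mathrm{sgn}(t)=+1$ for $t>0$ and $\mathrm{sgn}(t)=-1$ for $t\le0$.

Throughout, $g=g_{\mathbf w,\theta}$ is the unknown *target*, and $D$ is an unknown *product distribution* on $I^n$: its coordinates are independent, with arbitrary biases. The symbols $\mathbf x,\mathbf x'$ denote independent draws from $D$. The *covariance* of the $i$th variable with the label is

$$
C_i=E\big[g(\mathbf x)(x_i-x_i')\big].\tag{1}
$$

For a weight vector $\mathbf v\in I^n$, we define its set of wrong signs and its *cost* by

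$$
B=\{i:v_i=-w_i\},\qquad \Gamma=\sum_{i\in B}w_iC_i .
$$

We use the inequality of Hoeffding (1963) in the following form. If $\bar Z$ is the average of $k$ independent copies of a random variable $Z$ with values in $[-2,2]$, then for every $\tau>0$,

$$
P\big(|\bar Z-E[Z]|>\tau\big)\le 2e^{-k\tau^2/8}.\tag{2}
$$

## 3 PAC Learning under Product Distributions

### 3.1 The Learning Model

The learner is given $0<\epsilon,\delta<1$ and examples $\langle\mathbf x^\nu,g(\mathbf x^\nu)\rangle$, with the $\mathbf x^\nu$ drawn independently from $D$. The *error* of a hypothesis $h$ is $P(h(\mathbf x)\ne g(\mathbf x))$. Following Valiant (1984), we ask that for every $g$ and every product distribution $D$, the learner run in time polynomial in $n$, $1/\epsilon$ and $1/\delta$, and return with probability at least $1-\delta$ a hypothesis of error at most $\epsilon$. The hypothesis must itself be a binary perceptron.

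### 3.2 The Learning Algorithm

The algorithm chooses the weights first and the threshold second, and we need one lemma for each choice. The first says that weights of small cost rarely fail to rank a positive input above a negative one.

**Lemma 1** *If $\mathbf v\in I^n$ has cost $\Gamma$, then*

$$
P\big(g(\mathbf x)>g(\mathbf x')\ \text{ and }\ \mathbf v\cdot\mathbf x\le\mathbf v\cdot\mathbf x'\big)\le\Gamma .
$$

**Proof:** Exchange $x_i$ and $x_i'$ for every $i\in B$, turning $(\mathbf x,\mathbf x')$ into $(\mathbf y,\mathbf y')$. This operation is its own inverse, and it preserves the distribution of the pair because $D$ is a product distribution. Hence $(\mathbf x,\mathbf y)$ and $(\mathbf y,\mathbf x)$ have the same distribution, and eq. (1) gives

$$
\begin{aligned}
\Gamma&=E\big[g(\mathbf x)\,(\mathbf w\cdot\mathbf x-\mathbf w\cdot\mathbf y)\big]\\
&=\tfrac12E\big[(g(\mathbf x)-g(\mathbf y))\,(\mathbf w\cdot\mathbf x-\mathbf w\cdot\mathbf y)\big]\ \ge\ 2P\big(g(\mathbf x)\ne g(\mathbf y)\big).
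\end{aligned}\tag{3}
$$

The inequality holds because, when $g(\mathbf x)\ne g(\mathbf y)$, the two factors are nonzero even integers of the same sign.

The exchange negates $x_i-x_i'$ exactly where $v_i=-w_i$, so

$$
\mathbf v\cdot(\mathbf x-\mathbf x')=\mathbf w\cdot(\mathbf y-\mathbf y').\tag{4}
$$

On the event in the lemma we therefore have $g(\mathbf y)\le g(\mathbf y')$, although $g(\mathbf x)>g(\mathbf x')$. This forces $g(\mathbf x)\ne g(\mathbf y)$ or $g(\mathbf x')\ne g(\mathbf y')$. These two events are equally likely by symmetry, and each has probability at most $\Gamma/2$ by (3). □

In particular, $\Gamma\ge0$. The second lemma turns a good ranking into a good perceptron, by raising the threshold for as long as false negatives remain rare.

**Lemma 2** *If $\mathbf v\in I^n$ has cost $\Gamma$, then $g_{\mathbf v,r}$ has error at most $2\sqrt\Gamma$ for some $r\in R$.*

**Proof:** The error of $g_{\mathbf v,r}$ is $a(r)+b(r)$, where

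$$
a(r)=P\big(g(\mathbf x)=+1,\ \mathbf v\cdot\mathbf x\le r\big),\qquad
b(r)=P\big(g(\mathbf x')=-1,\ \mathbf v\cdot\mathbf x'\ge r+1\big).
$$

Since $a(-n-1)=0$, there is a largest $r\in R$ with $a(r)\le\sqrt\Gamma$. If $r=n$, then $b(r)=0$. Otherwise $a(r+1)>\sqrt\Gamma$, while $a(r+1)\,b(r)\le\Gamma$ by lemma 1 and the independence of $\mathbf x$ and $\mathbf x'$. In both cases $b(r)\le\sqrt\Gamma$. □

So it is enough to find weights of small cost and then try every threshold. The algorithm of fig. 1 does this.

> **Algorithm** *COVARIANCE-SIGNS*$(n,\epsilon,\delta)$
>
> 1. (Sample) Set $\tau=\epsilon^2/(16n)$ and $k=\lceil 8\tau^{-2}\ln(10n/\delta)\rceil$. Draw $m=3k$ examples.
> 2. (Weights) For each $i$, set $v_i=\mathrm{sgn}(\hat C_i)$, where $\hat C_i=\frac1k\sum_{\nu=1}^{k}g(\mathbf x^\nu)\,(x_i^\nu-x_i^{k+\nu})$.
> 3. (Threshold) Among the perceptrons $g_{\mathbf v,r}$ with $r\in R$, return one that makes the fewest errors on the last $k$ examples.

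Figure 1: Learning a binary perceptron from covariances.

**Theorem 1** *Binary perceptrons with arbitrary threshold are PAC learnable under product distributions, from $m=O((n^2/\epsilon^4)\ln(n/\delta))$ examples and in time $O(mn)$.*

**Proof:** The algorithm estimates $n$ covariances and $2n+2$ errors, the latter from examples independent of $\mathbf v$. By (2), each estimate is off by more than $\tau$ with probability at most $\delta/(5n)$. So, with probability at least $1-\delta$, all $3n+2\le5n$ estimates are accurate to within $\tau$. Assume that they are.

If $i\in B$, then $w_i\hat C_i\le0$, and hence $w_iC_i\le\tau$. Thus $\Gamma\le n\tau=\epsilon^2/16$. By lemma 2, some threshold has error at most $\epsilon/2$. The threshold returned therefore has error at most $\epsilon/2+2\tau\le\epsilon$.

Computing the $\hat C_i$, computing the sums $\mathbf v\cdot\mathbf x^\nu$, and comparing these sums with the $2n+2$ thresholds each take $O(mn)$ operations. □

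## 4 Application to the Clipped Hebb Rule

Golea and Marchand (1993) draw from their theorem a corollary about the *clipped Hebb rule*, also known as the majority rule (Venkatesh 1991). This rule returns $g_{\mathbf v,0}$ with

$$
v_i=\mathrm{sgn}\Big(\sum_{\nu=1}^m g(\mathbf x^\nu)\,x_i^\nu\Big).
$$

Finer asymptotic analyses of the rule are given in their paper and by Fang and Venkatesh (1993). Here we only note that the corollary also follows from the calculation in (3).

**Corollary 1** *If $D$ is uniform and $\theta=0$, then with probability at least $1-\delta$, the clipped Hebb rule applied to $m=\lceil8(n/\epsilon)^2\ln(2n/\delta)\rceil$ examples has error at most $\epsilon$.*

**Proof:** Now $C_i=E[g(\mathbf x)x_i]$, and $v_i$ is the sign of its empirical estimate. By (2), with probability at least $1-\delta$ all $n$ estimates are accurate to within $\epsilon/n$, and then $\Gamma\le\epsilon$ as before.

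Let $\mathbf y$ be $\mathbf x$ with the coordinates in $B$ negated, so that $g(\mathbf y)=g_{\mathbf v,0}(\mathbf x)$. Under the uniform distribution, $(\mathbf x,\mathbf y)$ and $(\mathbf y,\mathbf x)$ have the same distribution. As in (3), we get

$$
2\Gamma=E\big[g(\mathbf x)(\mathbf w\cdot\mathbf x-\mathbf w\cdot\mathbf y)\big]\ge2P\big(g(\mathbf x)\ne g_{\mathbf v,0}(\mathbf x)\big).\qquad\square
$$

## 5 Summary

We have shown that taking signs of covariances, and then the best threshold, PAC learns binary perceptrons under every product distribution. A single exchange of coordinates bounds the ranking error of any binary weight vector by the covariances at its wrong signs. This replaces the influence gap of the original proof, together with the unimodality theorem and the special cases that the gap requires. The hypothesis always has weights $\pm1$, and the sample bound is smaller than the original one by a factor of order $n^2$.

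## References

[1] Birkendorf, A., Dichterman, E., Jackson, J., Klasner, N., and Simon, H. U., "On Restricted-Focus-of-Attention Learnability of Boolean Functions", *Machine Learning*, Vol. 30, (1998), 89–123.

[2] Chow, C. K., "On the Characterization of Threshold Functions", in *Proc. of the 2nd Symposium on Switching Circuit Theory and Logical Design*, 1961, 34–38.

[3] De, A., Diakonikolas, I., Feldman, V., and Servedio, R. A., "Nearly Optimal Solutions for the Chow Parameters Problem and Low-Weight Approximation of Halfspaces", in *Proc. of the 44th ACM Symposium on Theory of Computing*, 2012. See arXiv:1206.0985, Fact 37.

[4] Fang, S. C. and Venkatesh, S. S., "On the Average Tractability of Binary Integer Programming and the Curious Transition to Perfect Generalization in Learning Majority Functions", in *Proc. of the 6th Conference on Computational Learning Theory*, 1993, 310–316.

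[5] Golea, M. and Marchand, M., "On Learning Perceptrons with Binary Weights", *Neural Computation*, Vol. 5, (1993), 767–782.

[6] Hoeffding, W., "Probability Inequalities for Sums of Bounded Random Variables", *J. Amer. Statist. Assoc.*, Vol. 58, (1963), 13–30.

[7] Marchand, M. and Hadjifaradji, S., "Learning Stochastic Perceptrons Under k-Blocking Distributions", in *Advances in Neural Information Processing Systems 7*, 1994, 279–286.

[8] Narasimhan, H. and Agarwal, S., "On the Relationship Between Binary Classification, Bipartite Ranking, and Binary Class Probability Estimation", in *Advances in Neural Information Processing Systems 26*, 2013, 2913–2921.

[9] Pitt, L. and Valiant, L. G., "Computational Limitations on Learning from Examples", *J. ACM*, Vol. 35, (1988), 965–984.

[10] Sejnowski, T. J., "Storing Covariance with Nonlinearly Interacting Neurons", *J. Math. Biol.*, Vol. 4, (1977), 303–321.

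[11] Steele, J. M., "An Efron–Stein Inequality for Nonsymmetric Statistics", *Ann. Statist.*, Vol. 14, (1986), 753–758.

[12] Valiant, L. G., "A Theory of the Learnable", *Comm. ACM*, Vol. 27, (1984), 1134–1142.

[13] Venkatesh, S. S., "On Learning Binary Weights for Majority Functions", in *Proc. of the 4th Workshop on Computational Learning Theory*, 1991, 257–266.
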